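\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[centering]{geometry}
\usepackage{tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the uniform DKW inequality]{A short proof of the uniform Dvoretzky-Kiefer-Wolfowitz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the following theorem of Bartl and Mendelson. If a normalised class of functions $\cH$ has subexponential increments and bounded densities, and $\Delta$ exceeds $\gamma_1(\cH)/m$ by a squared logarithm, then with probability at least $1-2\exp(-c\Delta m)$, an independent sample $X_1,\dots,X_m$ satisfies
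\[ \sup_{h\in\cH}\sup_{t\in\R}\left|\frac1m\sum_{i=1}^m 1_{\{h(X_i)\leq t\}}-\P(h(X)\leq t)\right|\leq\sqrt\Delta. \]
The proof consists of one exponential moment estimate, applied to every link of one chain. It retains the original assumptions, range of $\Delta$ and probability bound, and its constants are explicit.
\end{abstract}

\maketitle

\section{Introduction}

The empirical distribution function $F_m$ of $m$ independent copies of a real random variable is uniformly close to the true distribution function $F$. By the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality \cite{dkw}, in the sharp form due to Massart \cite{massart},
\[ \P\left(\|F_m-F\|_{L_\infty}>\sqrt\Delta\right)\leq 2\exp(-2\Delta m)\quad\text{for all }\Delta>0. \]
Bartl and Mendelson \cite{bm.dkw} showed that, above a threshold on $\Delta$, a single sample achieves this accuracy for an entire class of random variables. The purpose of this article is to give a simpler proof of their theorem.

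Let $X,X_1,\dots,X_m$ be independent points in a probability space $(\mathcal X,\mu)$, each with law $\mu$, and let $\cH$ be a class of measurable functions from $\mathcal X$ to $\R$. For $h\in\cH$, write
\[ F_h(t)=\P(h(X)\leq t)\quad\text{and}\quad F_{m,h}(t)=\frac1m\sum_{i=1}^m 1_{\{h(X_i)\leq t\}}. \]
We adopt the measurability convention of \cite{bm.dkw}: each function in $\cH$ is the pointwise limit of a sequence taken from a fixed countable set $\cH'\subset\cH$.

\subsection{The uniform inequality}

The threshold on $\Delta$ is expressed through Talagrand's $\gamma_1$-functional with respect to the $L_2(\mu)$-norm.

\begin{definition}
Call a sequence $(\cH_s)_{s\geq0}$ of subsets of $\cH$ \emph{admissible} if $|\cH_0|=1$ and $|\cH_s|\leq 2^{2^s}$ for all $s$. With $\pi_sh$ denoting a point of $\cH_s$ that is closest to $h$ in $L_2$,
\[ \gamma_1(\cH)=\inf_{(\cH_s)\text{ admissible}}\ \sup_{h\in\cH}\ \sum_{s\geq0}2^s\|h-\pi_sh\|_{L_2}. \]
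\end{definition}

The hypotheses are those of \cite[Assumption 1.9]{bm.dkw}.

\begin{assumption}
\label{ass}
The functions in $\cH$ are centred and have unit variance. Moreover, for some $L,D\geq1$:
\begin{enumerate}[(a)]
\item $\P(|g(X)-h(X)|>yL\|g-h\|_{L_2})\leq2\exp(-y)$ whenever $g,h\in\cH\cup\{0\}$ and $y>0$;
\item each of the random variables $h(X)$, $h\in\cH$, has a density bounded by $D$.
\end{enumerate}
\end{assumption}

\begin{tcolorbox}
\begin{theorem}[Bartl and Mendelson {\cite[Theorem 1.10]{bm.dkw}}]
\label{thm:main}
Let $\cH$ satisfy Assumption \ref{ass}, let $1\leq\gamma_1(\cH)\leq m$, and put $c_1=120^2LD$ and $c_2=60^{-2}$. Whenever
\begin{equation}
\label{eq:Delta}
\Delta\geq c_1\frac{\gamma_1(\cH)}{m}\log^2\left(\frac{em}{\gamma_1(\cH)}\right),
\end{equation}
we have
\[ \P\left(\sup_{h\in\cH}\|F_{m,h}-F_h\|_{L_\infty}\leq\sqrt\Delta\right)\geq1-2\exp(-c_2\Delta m). \]
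\end{theorem}
\end{tcolorbox}

\begin{remark}
In \cite{bm.dkw}, $c_1$ and $c_2$ are unspecified functions of $L$ and $D$; otherwise the statement is the same. The numerical values above have not been optimised.
\end{remark}

\subsection{Earlier work, structure, and notation}

\emph{Earlier work:}
For the class of all linear functionals on $\R^d$, a uniform DKW inequality follows from VC-theory, see \cite{bm.structure}. Lugosi and Mendelson \cite{lm} treated general classes, under a restriction on $\Delta$ that involves packing numbers and Rademacher averages. The role of $\gamma_1$ was identified in \cite{bm.gauss} for marginals of the gaussian measure, together with a lower bound that matches up to logarithmic factors. Theorem \ref{thm:main} was then proved in \cite{bm.dkw}, and we know of no other proof. The more recent article \cite{bm.marginals} concerns the Wasserstein distance $\|F_{m,h}-F_h\|_{L_1}$, which is governed by $\gamma_2$.

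Several of our ingredients are borrowed. Replacing an indicator by a Lipschitz ramp is standard in the study of margin distributions, see Koltchinskii and Panchenko \cite{kp}. The chaining scheme is Talagrand's \cite{talagrand}, and we bound the Laplace transform as in the usual proofs of Bernstein's inequality \cite[Chapter 2]{blm}. From \cite{bm.dkw} we take the level at which the chain starts. We also take from there the idea of using the density bound where $|g-h|$ is at most a logarithmic multiple of $\|g-h\|_{L_2}$, and the tail bound elsewhere. The new point is Lemma \ref{lem:link}, an increment inequality for ramps that can be summed over the whole chain.

\emph{Structure:}
Section \ref{sec:overview} describes the idea and compares it with the original argument. Section \ref{sec:proof} contains the complete proof and does not rely on Section \ref{sec:overview}.

\emph{Notation:}
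For $f\colon\mathcal X\to\R$, set $\P f=\E f(X)$ and $\P_mf=\frac1m\sum_{i=1}^mf(X_i)$. We identify $f$ with the random variable $f(X)$, and $\lesssim$ and $\sim$ hide absolute constants. The only concentration result we quote is Hoeffding's inequality \cite{hoeffding}: if $f$ takes values in $[0,1]$ and $a>0$, then
\begin{equation}
\label{eq:hoeffding}
\P\big([\P_m-\P]f>a\big)\leq\exp(-2a^2m).
\end{equation}

\section{Overview of the proof}
\label{sec:overview}

In this section, think of $L$ and $D$ as absolute constants. Let $\eps\sim\sqrt\Delta$ and $\ell\sim\log(e/\eps)$, so that \eqref{eq:Delta} gives $\ell^2\gamma_1(\cH)\lesssim\eps^2m$.

\vspace{0.5em}
\noindent\emph{Step 1:} Smoothing.
Replace $1_{(-\infty,t]}$ by a ramp $\varphi_t$ of width about $\eps$, with $t$ in a finite grid. As the densities are bounded, this causes an error of order $\eps$.

\vspace{0.5em}
\noindent\emph{Step 2:} A single link.
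Let $W=\varphi_t(g)-\varphi_t(h)$ and $\delta\sim\|g-h\|_{L_2}$. The ramp is Lipschitz, so $W$ is subexponential at scale $\delta/\eps$. The ramp is also constant outside a short interval, which $h(X)$ seldom comes close to, so the variance of $W$ is much smaller than $(\delta/\eps)^2$. Together these facts show that with probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:overview}
[\P_m-\P]W\lesssim\min\left\{\delta,\frac{\eps}{\ell}\right\}+\frac{\ell^2}{\eps m}\,u\delta.
\end{equation}

\vspace{0.5em}
\noindent\emph{Step 3:} Summation.
Start the chain where $2^s\sim\eps^2m$, and use \eqref{eq:overview} with $u\sim2^s$ for every later link. The second term is linear in $u\delta$, which is exactly what $\gamma_1$ sums: its total is $\lesssim\ell^2\gamma_1(\cH)/(\eps m)\lesssim\eps$. The first term contributes at most $\eps/\ell$ for each of about $\ell$ links, and all the remaining links have combined length at most $\eps$.

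\subsection{Comparison with the proof in \cite{bm.dkw}}

The links in \cite{bm.dkw} are differences of indicators of level sets, taken at matching quantiles. For such a link, Bernstein's inequality contains a term $2^s/m$ however short the link is, so the chain has to stop at $2^{s_1}\sim\sqrt\Delta m$. The remainder $h-\pi_{s_1}h$ then needs its own treatment. This consists of a perturbation lemma for empirical distribution functions and a second chaining argument, which controls the largest coordinates of $((h-\pi_{s_1}h)(X_i))_{i=1}^m$ through a union bound over sparse sign vectors \cite[Lemma 3.1 and Section 3.4]{bm.dkw}.

Both terms in \eqref{eq:overview} vanish with $\delta$. Our chain therefore runs all the way to $h$, and there is no remainder to treat. Moreover, the threshold $t$ stays fixed along the chain, so no quantile functions have to be compared. Neither the classical DKW inequality nor either of the two versions of Bernstein's inequality used in \cite{bm.dkw} is needed.

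\section{Proof of the main result}
\label{sec:proof}

\subsection{Setting the parameters}

The theorem is trivial for $\Delta\geq1$, so let $\Delta<1$ satisfy \eqref{eq:Delta} and put
\[ \gamma=\gamma_1(\cH),\qquad\eps=\frac{\sqrt\Delta}{60},\qquad\ell=\log\left(\frac{e^2}{\eps}\right)\geq2. \]
Condition \eqref{eq:Delta} says that $\eps^2m\geq4LD\gamma\log^2(em/\gamma)$. In particular $\eps^2\geq\gamma/m$, hence $\ell\leq2\log(em/\gamma)$, and therefore
\begin{equation}
\label{eq:eps}
\eps^2m\geq LD\gamma\ell^2\geq D\ell^2\geq4.
\end{equation}
For $t\in\R$, let $\varphi_t$ be the continuous function that equals $1$ on $(-\infty,t]$, equals $0$ on $[t+\eps/D,\infty)$, and is affine in between. It is non-increasing and $(D/\eps)$-Lipschitz.

\subsection{Controlling a single link}

\begin{lemma}
\label{lem:link}
Let $g,h\in\cH$, $t\in\R$ and $u>0$, and set $\delta=2LD\|g-h\|_{L_2}$. With probability at least $1-e^{-u}$,
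\begin{equation}
\label{eq:link}
[\P_m-\P]\big(\varphi_t(g)-\varphi_t(h)\big)\leq5\min\left\{\delta,\frac\eps\ell\right\}+\frac{\ell^2}{\eps m}\,u\delta.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\delta>0$. Set
\[ W=\varphi_t(g)-\varphi_t(h),\qquad r=\ell\delta,\qquad Z=\frac{D|g-h|}{r},\qquad b=\min\left\{1,\frac r\eps\right\}. \]
Then $|W|\leq\min\{1,rZ/\eps\}$. Assumption \ref{ass}(a) reads $\P(\ell Z>y)\leq2e^{-2y}$, which integrates to $\E e^{\ell Z}\leq3$. We claim that
\begin{equation}
\label{eq:moment}
\E\, W^2e^Z\leq10\,br.
\end{equation}

On $\{Z\leq1\}$ we have $|W|\leq b$ and, since $\varphi_t$ is monotone,
\[ |W|\leq\varphi_t(h-r/D)-\varphi_t(h+r/D). \]
The non-negative function $x\mapsto\varphi_t(x-r/D)-\varphi_t(x+r/D)$ has Lebesgue integral $2r/D$, so by Assumption \ref{ass}(b) the right-hand side has expectation at most $2r$. Thus $\{Z\leq1\}$ contributes at most $2e\,br$ to $\E\,W^2e^Z$.

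On $\{Z>1\}$ we have both $|W|\leq bZ$ and $|W|\leq rZ/\eps$. Using $Z^2\leq e^Z$, $\ell\geq2$ and $e^{2-\ell}=\eps$,
\[ W^2e^Z\leq\frac{br}{\eps}\,e^{2Z}\leq\frac{br}{\eps}\,e^{2-\ell}e^{\ell Z}=br\,e^{\ell Z}. \]
Thus $\{Z>1\}$ contributes at most $3br$, and \eqref{eq:moment} follows.

Now let $\lambda=\eps/(\ell r)$, so that $\lambda|W|\leq Z$. By \eqref{eq:moment} and the inequality $e^x\leq1+x+\frac12x^2e^{|x|}$,
\[ \E e^{\lambda W}\leq1+\lambda\E W+5\lambda^2br\leq\exp\left(\lambda\E W+5\lambda^2br\right). \]
Independence and Markov's inequality, applied to $\exp(\lambda\sum_{i=1}^mW(X_i))$, show that with probability at least $1-e^{-u}$,
\[ [\P_m-\P]W\leq5\lambda br+\frac{u}{\lambda m}. \]
This is \eqref{eq:link}, because $\lambda br=\min\{\eps/\ell,\delta\}$ and $1/\lambda=\ell^2\delta/\eps$.
\end{proof}

\subsection{Summing along the chain}

\begin{lemma}
\label{lem:chain}
Let $T\subset\R$ have at most $\exp(\eps^2m)$ elements. With probability at least $1-\exp(-\eps^2m)$,
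\[ [\P_m-\P]\varphi_t(h)\leq58\eps\quad\text{for all }h\in\cH\text{ and }t\in T. \]
\end{lemma}

\begin{proof}
Choose an admissible sequence with $\sum_{s\geq0}2^s\|h-\pi_sh\|_{L_2}\leq2\gamma$ for all $h\in\cH$, and set $\delta_s(h)=2LD\|\pi_{s+1}h-\pi_sh\|_{L_2}$. By the triangle inequality and \eqref{eq:eps},
\begin{equation}
\label{eq:length}
\sum_{s\geq0}2^s\delta_s(h)\leq6LD\gamma\leq\frac{6\eps^2m}{\ell^2}.
\end{equation}
Let $s_0$ be the integer with $\eps^2m\leq2^{s_0}<2\eps^2m$, and consider the event on which, for all $t\in T$,
\begin{enumerate}[(i)]
\item $[\P_m-\P]\varphi_t(g)\leq2\eps$ for all $g\in\cH_{s_0}$;
\item \eqref{eq:link} holds with $u=6\cdot2^s$ for all $s\geq s_0$ and all pairs in $\cH_{s+1}\times\cH_s$.
\end{enumerate}
There are at most $\exp(2\cdot2^{s_0})$ inequalities in (i), and by \eqref{eq:hoeffding} each fails with probability at most $\exp(-8\eps^2m)\leq\exp(-4\cdot2^{s_0})$. At level $s$ there are at most $\exp(4\cdot2^s)$ inequalities in (ii), and by Lemma \ref{lem:link} each fails with probability at most $\exp(-6\cdot2^s)$. Since $2^{s_0}\geq4$, the total probability of failure is at most
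\[ \exp(-2\cdot2^{s_0})+\sum_{s\geq s_0}\exp(-2\cdot2^s)\leq3\exp(-2\cdot2^{s_0})\leq\exp(-\eps^2m). \]

For each $h\in\cH$ we have $\sum_s\|h-\pi_sh\|_{L_2}<\infty$, so $\pi_sh\to h$ $\mu$-almost surely. After discarding a null set, $\pi_sh(X_i)\to h(X_i)$ for all $i\leq m$ and all $h$ in the countable set $\cH'$. Fix $h\in\cH'$ and $t\in T$. As $\varphi_t$ is bounded and continuous, $[\P_m-\P]\varphi_t(\pi_sh)\to[\P_m-\P]\varphi_t(h)$. Telescoping from $s_0$ and using (i) and (ii),
\[ [\P_m-\P]\varphi_t(h)\leq2\eps+5\sum_{s\geq s_0}\min\left\{\delta_s(h),\frac\eps\ell\right\}+\frac{6\ell^2}{\eps m}\sum_{s\geq s_0}2^s\delta_s(h). \]
By \eqref{eq:length}, the last term is at most $36\eps$. In the sum of minima, the first $J=\lceil2\ell\rceil\leq3\ell$ terms add up to at most $3\eps$. Since $2^J\geq e^\ell\geq6/\eps$, \eqref{eq:length} bounds the others by
\[ \sum_{s\geq s_0+J}\delta_s(h)\leq2^{-s_0-J}\cdot6\eps^2m\leq6\cdot2^{-J}\leq\eps. \]
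Hence $[\P_m-\P]\varphi_t(h)\leq(2+20+36)\eps$ for $h\in\cH'$. By bounded convergence this estimate is preserved under pointwise limits, so it holds for all $h\in\cH$.
\end{proof}

\subsection{Back to distribution functions---proof of Theorem \ref{thm:main}}

Let
\[ T=\left\{k\eps/D:\ k\in\mathbb Z,\ |k|\leq\lceil D/\eps^2\rceil\right\}\quad\text{and}\quad R=\max T\geq1/\eps. \]
By Chebyshev's inequality, $\P(|h(X)|\geq R)\leq\eps$ for all $h\in\cH$. By \eqref{eq:eps},
\[ |T|\leq5D/\eps^2\leq De^{2\ell}\leq\exp(D\ell^2)\leq\exp(\eps^2m), \]
so Lemma \ref{lem:chain} applies. Suppose that its conclusion holds, and fix $h\in\cH$ and $x\in\R$.

If $x>R$, then $F_{m,h}(x)-F_h(x)\leq1-F_h(R)\leq\eps$. Otherwise, let $t$ be the smallest element of $T$ with $t\geq x$. Either $t-x\leq\eps/D$ or $t=-R$, and in both cases $F_h(t)\leq F_h(x)+\eps$. Moreover, $\P\varphi_t(h)\leq F_h(t+\eps/D)\leq F_h(t)+\eps$. Therefore
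\[ F_{m,h}(x)\leq\P_m\varphi_t(h)\leq\P\varphi_t(h)+58\eps\leq F_h(x)+60\eps. \]
Thus, with probability at least $1-\exp(-\eps^2m)$, we have $F_{m,h}-F_h\leq60\eps=\sqrt\Delta$ on $\R$ for all $h\in\cH$.

The same conclusion holds for the class $-\cH$, which satisfies the hypotheses with the same $L$, $D$ and $\gamma$. Since $h(X)$ has no atoms,
\[ F_h(x)-F_{m,h}(x)\leq F_{m,-h}(-x)-F_{-h}(-x), \]
and this gives the bound in the opposite direction. The two bounds hold simultaneously with probability at least $1-2\exp(-\eps^2m)=1-2\exp(-c_2\Delta m)$.
\qed

\end{document}
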